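\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tV}{\theta_{\mathrm V}}
\newcommand{\tE}{\theta_{\mathrm E}}

\title{Approximation Thresholds for Chance-Constrained\\ Submodular Functions with Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms for chance-constrained submodular maximization leave part of the budget unused, as a safety margin computed from Chebyshev's inequality or a Chernoff bound. Dependent weights can cancel each other's fluctuations, and then no margin is needed. We show that exploiting such cancellations is NP-hard in the strongest quantitative sense. Suppose that all weights have the same uniform distribution and that an optimal set has a deterministic total weight. Under Chebyshev's surrogate, it is still NP-hard to beat the guarantee that Doerr et al.\ (AAAI 2020) proved for independent weights. Under the exact chance constraint, it is NP-hard to beat the margin given by the Chernoff--Hoeffding bound. We match both lower bounds, for arbitrary dependence, relative to the best set accepted by the surrogate. We also determine the threshold of Chebyshev's surrogate for general nonnegative weights with small elements, at every constant tolerance up to $1/2$.
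\end{abstract}

\section{Introduction}

When costs are random, a budget is often enforced by a chance constraint: the total weight $W(S)$ of the chosen set may exceed a bound $B$ with probability at most $\alpha$. Doerr, Doerr, Neumann, Neumann, and Sutton~\cite{DDNNS} analyzed greedy maximization of a monotone submodular function under such a constraint. In their basic model the weights are independent and uniform in $[a-\delta,a+\delta]$. Without uncertainty, $k=B/a$ elements would fit. A tail inequality certifies that some smaller number $\theta k$ of elements is safe, and the greedy algorithm obtains a fraction $1-e^{-\theta}-o(1)$ of the deterministic optimum.

They also remark that Chebyshev's inequality does not need independence, so that their approach can be used whenever variances can be computed. Dependence offers a new opportunity. Negatively correlated weights hedge each other, and there may be a set of $k$ elements with no variance at all. We ask how far an efficient algorithm can then improve on the factor $1-e^{-\theta}$.

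\subsection{Our Results}

We consider uniform weights with arbitrary dependence and let $k\to\infty$. Put $\kappa=\sqrt{(1-\alpha)/\alpha}$. For $\lambda\ge0$ define $\tV(\lambda)\in(0,1]$ by
\begin{equation}\label{eq:thetaV}
\tV+\lambda\sqrt{\tV}=1 .
\end{equation}
For $\lambda=\kappa\delta/(a\sqrt{3k})$, Chebyshev's inequality allows $\lfloor\tV(\lambda)k\rfloor$ \emph{independent} weights, and the guarantee of \cite[Theorem~4]{DDNNS} is $1-e^{-\tV(\lambda)}-o(1)$. Similarly, let $\tE(c)k$ be the number of independent weights that the entropy form of the Chernoff bound allows at $\alpha=e^{-ck}$; see~\eqref{eq:thetaE}.

We prove that these two quantities give exact approximation thresholds for \emph{dependent} weights. In each row below, the benchmark is the best set accepted by Chebyshev's surrogate.

\begin{center}\small
\begin{tabular}{lllccc}
\hline
Weights & Tolerance & Output must satisfy & Additive $f$ & Submodular $f$ & Theorems\\
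\hline
uniform & $\Theta(1/k)$ & Chebyshev's surrogate & $\tV(\lambda)$ & $1-e^{-\tV(\lambda)}$ & \ref{thm:hardV}, \ref{thm:algV}\\
uniform & $e^{-ck+o(k)}$ & the exact constraint & $\tE(c)$ & $1-e^{-\tE(c)}$ & \ref{thm:hardE}, \ref{thm:algE}\\
nonnegative, small & constant & Chebyshev's surrogate & $\tV(\kappa)$ & $1-e^{-\tV(\kappa)}$ & \ref{thm:general}\\
\hline
\end{tabular}
\end{center}

The lower bounds hold even if the algorithm knows the joint distribution and some optimal set $O$ has $W(O)=B$ with probability one. The lower bound in the second row applies to every valid surrogate, and it also holds against the optimum of the exact constraint.

The first row shows that the formula of \cite[Theorem~4]{DDNNS} survives arbitrary dependence, although a different algorithm is needed, and that it is then best possible. For scale, the values $a=1$, $\delta=0.5$, $B=100$, $\alpha=0.001$ from the experiments in~\cite{DDNNS} give $\lambda\approx0.91$. The thresholds at this $\lambda$ are about $0.413$ and $0.339$. For independent identically distributed weights the surrogate is a cardinality constraint, so the thresholds against the same benchmark are $1$ and $1-1/e$.

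Our main tool is a joint distribution with identical uniform marginals that is built from a Label Cover instance. If the instance is satisfiable, then $k$ of the weights cancel exactly. If it is far from satisfiable, then \emph{every} set of at most $k$ elements has nearly the variance of an independent sum, or more. Its upper tail is also nearly as heavy as the Chernoff--Hoeffding bound for independent sums permits.

\subsection{Related work}

Approximation algorithms for chance-constrained knapsack problems have mostly been developed for independent weights; see De~\cite{De} and the references there. For submodular objectives, Chen and Maehara~\cite{CM} treat normal distributions, and general distributions under a relaxed constraint. Yan et al.~\cite{Yan} extend the analysis of~\cite{DDNNS} to different dispersions.

With a general covariance matrix, Chebyshev's surrogate is equivalent to imposing the chance constraint for all distributions with the given first two moments~\cite{CE}. Zhang, Jiang, and Shen~\cite{ZJS} give exact methods for the resulting binary programs. The closest approximation results are those of Klimm, Pfetsch, Raber, and Skutella~\cite{KPRS}. They consider additive objectives under a convex quadratic constraint with nonnegative coefficients, which corresponds to having no mean term and no negative correlation. They obtain a $0.618$-approximation and prove APX-hardness. To our knowledge, no tight bounds have been published for the problems in the table.

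Several of our ingredients come from earlier work. The coverage function in our reduction is a variant of Feige's~\cite{Feige}. That such set systems force Poisson-like covering counts was exploited in~\cite{BFF,PG}. The hardness of recognizing perfect cancellation is similar in spirit to the hardness of discrepancy minimization~\cite{CNN}. Our algorithm uses the continuous greedy method~\cite{CCPV} and the self-bounding property of submodular functions~\cite{Von}. Scaling down a convex relaxation, with a separate bound on the diagonal of the matrix, is an idea from~\cite{KPRS}.

Section~\ref{sec:prelim} defines the problems and algorithms. Section~\ref{sec:cond} gives conditions under which a randomly rounded set meets the constraint. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:alg} matches them. Section~\ref{sec:general} treats general nonnegative weights.

\section{Chance-Constrained Submodular Functions}\label{sec:prelim}

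Let $V$ be a set of $n$ elements and let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and submodular, given by a value oracle. Each $s\in V$ has a random weight $W(s)\ge0$ with mean $a(s)$. The means, the covariance matrix $C$, the bound $B>0$, and the tolerance $\alpha\in(0,1/2]$ are rational and part of the input. For $x\in[0,1]^V$ we write $W(x)=\sum_sx_sW(s)$ and $a(x)=E[W(x)]$, and we identify sets with their indicator vectors. A set $S$ is \emph{feasible} if $\Pr[W(S)>B]\le\alpha$.

Until Section~\ref{sec:general} we work in the \emph{uniform model}. Here $0<\delta\le a$ are rational constants and $k=B/a$ tends to infinity. Each $W(s)$ is uniform in $[a(s)-\delta,a(s)+\delta]$, where $a\le a(s)\le a_{\max}=o(B)$. The joint distribution is arbitrary. The tolerance is a prescribed function $\alpha(k)$ that is computable in time polynomial in $k$.

An \emph{$r$-approximation} is a randomized polynomial-time algorithm that, for all sufficiently large $k$, has the following property. With probability at least $2/3$ it returns a set that satisfies the required constraint and has at least $r$ times the benchmark value. A problem has \emph{threshold} $r$ if, for every $\epsilon>0$, it has an $(r-\epsilon)$-approximation and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $(r+\epsilon)$-approximation. Our reductions are deterministic, so for deterministic algorithms the lower bounds only need $\mathrm P\ne\mathrm{NP}$.

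\subsection{Concentration Bounds}

By the one-sided Chebyshev inequality, $S$ is feasible if $\Gamma(S)\le B$, where
\[
\Gamma(x)=a(x)+\kappa\sqrt{x^\top Cx},\qquad \kappa=\sqrt{(1-\alpha)/\alpha}\ge1 .
\]
We call this condition \emph{Chebyshev's surrogate}~\cite[Lemma~2]{DDNNS}. The function $\Gamma$ is convex, positively homogeneous, and subadditive, but it need not be monotone. We put
\[
\lambda_k=\frac{\kappa\delta}{a\sqrt{3k}} .
\]
The function $\tV$ in~\eqref{eq:thetaV} is continuous and decreasing, and we set $\tV(\infty)=0$.

More generally, a \emph{convex surrogate} is a convex function $\rho$ on $[0,1]^V$ with $\rho(0)=0$ such that
\begin{equation}\label{eq:surrogate}
E[W(x)\one_A]\le\max\{\Pr[A],\alpha\}\cdot\rho(x)\qquad\text{for all $x$ and all events $A$.}
\end{equation}
Taking $A=\{W(S)>B\}$ shows that $\rho(S)\le B$ implies feasibility. Taking the sure event shows that $a(x)\le\rho(x)$. The function $\Gamma$ is a convex surrogate, because Cauchy--Schwarz gives $E[W(x)\one_A]\le p\,a(x)+\sqrt{p(1-p)\,x^\top Cx}$ for $p=\Pr[A]$. The conditional value-at-risk~\cite{NS} is another example. Let
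\[
\OPT_\rho=\max\{f(S):\rho(S)\le B\},\qquad K_\rho=\{x\in[0,1]^V:\rho(x)\le B\}.
\]
A convex set is \emph{tractable} if nonnegative linear functions can be maximized over it in polynomial time up to any constant factor $1-\epsilon$. The set $K_\Gamma$ has an efficient membership test and contains a cube $[0,2^{-\mathrm{poly}}]^V$. It is therefore tractable by the ellipsoid method~\cite{GLS}.

For the Chernoff bound, let $I(y)=\sup_{t\ge0}(ty-\ln\cosh t)$. Thus $I(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y)$ for $y\in[0,1]$, and $I(y)=\infty$ for $y>1$. For $\theta\in(0,1]$ define
\begin{equation}\label{eq:psi}
y_\theta=\frac{(1-\theta)a}{\theta\delta},\qquad
\psi(\theta)=\theta I(y_\theta)=\sup_{t\ge0}\bigl(t(1-\theta)a-\theta\ln\cosh(t\delta)\bigr).
\end{equation}
A sum of $\theta k$ independent variables with mean $a$ and values in $[a-\delta,a+\delta]$ exceeds $B$ with probability at most $e^{-k\psi(\theta)}$~\cite{Hoeffding}. For $c\ge0$ we therefore set
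\begin{equation}\label{eq:thetaE}
\tE(c)=\min\{\theta\in(0,1]:\psi(\theta)\le c\}.
\end{equation}
The function $\psi$ is infinite below $\theta_0=a/(a+\delta)$. On $[\theta_0,1]$ it decreases continuously and strictly from $\theta_0\ln2$ to $0$, since $I(y)/y$ is increasing. Hence $\psi(\theta)>c$ for $\theta<\tE(c)$, whereas $\psi(\theta)<c$ and $y_\theta<1$ for $\theta>\tE(c)$.

We also need a converse to the Chernoff bound for weighted sums of signs.

\begin{lemma}\label{lem:signs}
Let $\xi_1,\dots,\xi_m$ be independent uniform signs, let $b_1,\dots,b_m\in\mathbb R$, and let $y\in[0,1]$. Then $\Pr[\sum_ib_i\xi_i\ge y\sum_i|b_i|]\ge(m+1)^{-3}e^{-mI(y)}$.
\end{lemma}

\begin{proof}
We may assume that $m\ge1$ and that all $b_i\ge0$. Let $j=\lceil(1+y)m/2\rceil$ and take a sign vector with exactly $j$ plus signs. Its $m$ cyclic shifts have average weighted sum $(2j/m-1)\sum_ib_i\ge y\sum_ib_i$. So at least $\binom mj/m$ sign vectors succeed.

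If $j-1<m/2$, then $\binom mj$ is a central binomial coefficient and is at least $2^m/(m+1)$. Otherwise $0\le2(j-1)/m-1\le y$, and the standard entropy estimate gives $\binom mj\ge\frac1m\binom m{j-1}\ge 2^me^{-mI(y)}/(m+1)^2$.
\end{proof}

\subsection{Greedy Algorithms}

The greedy algorithm (GA) of~\cite{DDNNS} repeatedly takes an element of largest marginal gain and keeps it if the surrogate is still satisfied. Under dependence it remains safe, but it loses its approximation guarantee.

\begin{proposition}\label{prop:GA}
Let $k$ be an even integer and let $b=1+\kappa\delta/(\sqrt3a)$. There is an instance with additive $f$ and all weights uniform in $[a-\delta,a+\delta]$ on which the GA with Chebyshev's surrogate obtains at most $(1+1/k)(1/b+b/k)\,\OPT_\Gamma$.
\end{proposition}

\begin{proof}
Let $Z_1,Z_2$ be independent and uniform in $[-\delta,\delta]$. The first group consists of $k$ elements of value $1+1/k$ and weight $a+Z_1$. The second consists of $k$ elements of value $1$, half with weight $a+Z_2$ and half with weight $a-Z_2$. The second group has total weight $B$, so $\OPT_\Gamma\ge k$.

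A set with $m$ elements of the first group and $m'$ of the second has $\Gamma\ge a(mb+m')$, with equality if $m'=0$. Hence the GA first takes $m=\lfloor k/b\rfloor$ elements of the first group, and it can then add fewer than $b$ others.
\end{proof}

For $\alpha=0.01$ and $\delta=a/2$, this ratio tends to a value below $0.26$. For $\alpha=\Theta(1/k)$ it is $O(k^{-1/2})$. We use the following algorithm instead. Here $R(x)$ is the random set that contains each $s$ independently with probability $x_s$, drawn independently of the weights. We write $F(x)=E[f(R(x))]$ and $v=\max_sf(\{s\})$.

\medskip\noindent\textbf{Continuous Greedy Algorithm (CGA).} The parameters are a tractable convex set $K\subseteq[0,1]^V$ with $0\in K$, and constants $\theta,\epsilon\in(0,1)$ and $h\in\mathbb N$.
\begin{enumerate}
\item Let $H$ consist of the first $h$ elements chosen by the greedy algorithm without any constraint (or $H=V$ if $n<h$).
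\item Start with $x=0$ and repeat the following $T=\lceil n^2/\epsilon\rceil$ times. For all $s$, estimate the expected gain $E[f(R(x)\cup\{s\})-f(R(x))]$ by a sample mean $w_s$. Find $y\in K$ that maximizes $w^\top y$ up to a factor $1-\epsilon$. Add $(\theta/T)y$ to $x$.
\item Return $H\cup R(x)$.
\end{enumerate}
For additive $f$, step~2 simply sets $x=\theta y$, where $y\in K$ maximizes $\sum_sf(\{s\})y_s$ up to a factor $1-\epsilon$. In both versions the final $x$ always lies in $\theta K$. The following analysis is standard~\cite{CCPV,Von}. We include it because $K$ need not be a polytope or be closed downwards.

\begin{lemma}\label{lem:value}
Let $O$ be a set that belongs to $K$. With probability at least $1-2/(h\epsilon^2)$, the output of the CGA has value at least $(1-e^{-\theta}-5\epsilon)f(O)$. For additive $f$, the same holds with $\theta$ in place of $1-e^{-\theta}$.
\end{lemma}

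\begin{proof}
With polynomially many samples, all estimates have error at most $\epsilon v/n$, except with probability $1/h$. Assume that they do. By submodularity, $\sum_{s\in O}w_s\ge f(O)-F(x)-\epsilon v$. We also have $\partial_sF(x)\ge w_s-\epsilon v/n$, and all second derivatives of $F$ are at least $-v$. So each iteration increases $F$ by at least
\[
\frac\theta T\bigl((1-\epsilon)(f(O)-F(x))-3\epsilon v\bigr).
\]
By induction, the final $x$ satisfies $F(x)\ge(1-e^{-\theta}-\epsilon)f(O)-3\epsilon v$. In the additive case, $F(x)\ge(\theta-\epsilon)f(O)$.

Fix this $x$. Let $R=R(x)$, $g(R)=f(H\cup R)$, and $\mu=E[g(R)]$. Then $\mu\ge F(x)$ and $\mu\ge f(H)\ge v$. By the choice of $H$, every marginal gain of $g$ is at most $f(H)/h\le\mu/h$. The Efron--Stein inequality and submodularity give
\[
\Var[g(R)]\le E\Bigl[\sum_{s\in R}\bigl(g(R)-g(R\setminus\{s\})\bigr)^2\Bigr]\le\frac\mu h\,E[g(R)]=\frac{\mu^2}h .
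\]
Hence $g(R)\ge(1-\epsilon)\mu$, except with probability $1/(h\epsilon^2)$. The claim follows from $(1+3\epsilon)\mu\ge F(x)+3\epsilon v$ and $(1-\epsilon)/(1+3\epsilon)\ge1-4\epsilon$.
\end{proof}

\section{Chance Constraint Conditions}\label{sec:cond}

The rounding decisions are independent even when the weights are not. The next two lemmas show that rounding therefore costs no more than the margins for independent weights.

\begin{lemma}\label{lem:condV}
For any weights with finite variances and any $x\in[0,1]^V$,
\[
E[\Gamma(R(x))]\le\Gamma(x)+\kappa\Bigl(\sum_sx_s\Var[W(s)]\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $R=R(x)$ we have $E[a(R)]=a(x)$ and $E[\one_R^\top C\one_R]=x^\top Cx+\sum_sx_s(1-x_s)C_{ss}$. The claim follows because the square root is concave and subadditive.
\end{proof}

\begin{lemma}\label{lem:condE}
In the uniform model, let $\ln(1/\alpha)/k\to c\in[0,\infty)$. Let $0<\theta<\tE(c)$ and $h$ be constants, and let $\rho$ be a convex surrogate. If $\rho(x)\le\theta B$ and $|H|\le h$, then $H\cup R(x)$ is feasible with probability $1-o(1)$.
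\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\theta':=\theta+3\epsilon<\tE(c)$. By~\eqref{eq:psi} there is a constant $t>0$ with
\[
c':=t(1-\theta')a-\theta'\ln\cosh(t\delta)>c .
\]
Let $A$ be the event $W(x)>(\theta+\epsilon)B$. By~\eqref{eq:surrogate} we have $(\theta+\epsilon)\Pr[A]\le\theta\max\{\Pr[A],\alpha\}$, and hence $\Pr[A]\le\alpha\theta/(\theta+\epsilon)$.

We have $a(x)\le\theta B$, and so $\sum_sx_s\le\theta k$. Call $R=R(x)$ \emph{typical} if $|R|\le\theta'k$ and $a(R)\le a(x)+\epsilon B$. The variances of $|R|$ and $a(R)$ are at most $k$ and $a_{\max}B=o(B^2)$, respectively. Thus $R$ is typical with probability $1-o(1)$. For large $k$ we also have $W(H)\le h(a_{\max}+\delta)\le\epsilon B$.

Now fix an outcome of the weights outside $A$, and put $Z(s)=W(s)-a(s)\in[-\delta,\delta]$. If $R$ is typical and $W(H\cup R)>B$, then $Z(R)>(1-2\epsilon)B-a(x)$. By convexity, $e^{tz}/\cosh(t\delta)\le1+z\tanh(t\delta)/\delta$ for $|z|\le\delta$. Taking the expectation over $R$ only, we obtain
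\[
E_R\Bigl[\frac{e^{tZ(R)}}{\cosh(t\delta)^{|R|}}\Bigr]\le\prod_s\Bigl(1+x_sZ(s)\frac{\tanh(t\delta)}\delta\Bigr)\le e^{t\max\{Z(x),0\}}.
\]
Moreover, $a(x)+\max\{Z(x),0\}=\max\{W(x),a(x)\}\le(\theta+\epsilon)B$. Markov's inequality therefore gives
\[
\Pr\nolimits_R[R\text{ is typical and }W(H\cup R)>B]\le\cosh(t\delta)^{\theta'k}e^{-t(1-\theta')B}=e^{-c'k}=o(\alpha).
\]

Average this bound over the weights, exchange the two expectations, and apply Markov's inequality again. With probability $1-o(1)$, the set $R$ is typical and satisfies
\[
\Pr\nolimits_W[W(H\cup R)>B\text{ and $A$ does not occur}]\le\alpha\epsilon/(\theta+\epsilon).
\]
Adding $\Pr[A]$ shows that $H\cup R$ is then feasible.
\end{proof}

\section{Uniform Identically Distributed Weights}\label{sec:hard}

We now prove that neither margin can be reduced. In this section $k$ is an integer and every weight is uniform in $[a-\delta,a+\delta]$.

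A Label Cover instance consists of a biregular bipartite graph with sides $U$ and $\mathcal R$, and a map $\pi_{ur}\colon[L]\to[M]$ for each edge $(u,r)$. A labeling $\ell$ assigns labels in $[L]$ to $U$ and labels in $[M]$ to $\mathcal R$. It satisfies the edge $(u,r)$ if $\pi_{ur}(\ell(u))=\ell(r)$.

\begin{theorem}[\cite{ALMSS,Raz}; see \cite{Feige} for regularity]\label{thm:LC}
For every $\eta>0$ there are constants $L,M$ such that it is NP-hard to distinguish yes-instances, in which some labeling satisfies all edges, from no-instances, in which every labeling satisfies at most an $\eta$-fraction of the edges.
\end{theorem}

Let $\gamma\le1/4$ be the reciprocal of an integer, to be chosen later, and take $\eta=(\gamma^2/3)^3$. We make two modifications, each of which preserves both cases of Theorem~\ref{thm:LC}.

First, we replace each vertex of $U$ by two twins with the same neighbors and the same maps. Then $U=U^+\cup U^-$, and the neighborhood $N(r)$ of each $r\in\mathcal R$ is split equally between $U^+$ and $U^-$. Let $d_U$ and $d_{\mathcal R}$ be the resulting degrees, and let $D=d_Ud_{\mathcal R}/2$. Second, we take disjoint copies of the instance, so that $k:=|U|$ is at least $D$, exceeds any required constant, and makes $\gamma k/2$ an integer.

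The ground set is $V=U\times[L]$, and the bound is $B=ak$. In a yes-instance we fix a labeling $\ell$ that satisfies all edges and put $O=\{(u,\ell(u)):u\in U\}$. For $S\subseteq V$ we write
\[
S_u=\{i:(u,i)\in S\},\qquad \nu_{r,j}(u)=|\{i\in S_u:\pi_{ur}(i)=j\}|,\qquad \beta=|S|/k .
\]
A \emph{link} is a triple $(u,r,u')$ with $u,u'\in N(r)$, where $u=u'$ is allowed. It is \emph{consistent} for $S$ if $\pi_{ur}(S_u)\cap\pi_{u'r}(S_{u'})\ne\emptyset$.

\begin{lemma}\label{lem:links}
In a no-instance, if $|S|\le k$, then at most a $\gamma^2$-fraction of the links are consistent for $S$.
\end{lemma}

\begin{proof}
Let $z$ be this fraction and let $b=3/\gamma^2$. At most a $1/b$-fraction of the vertices $u$ have $|S_u|>b$. By regularity, at least a $(z-2/b)$-fraction of the links are consistent and have $|S_u|,|S_{u'}|\le b$.

Label each $u$ by a random member of $S_u$. Label each $r$ by $\pi_{u'r}(i)$, where $u'$ is a random neighbor of $r$ and $i$ is a fresh random member of $S_{u'}$. Use an arbitrary label whenever a set is empty. In expectation, at least a $(z-2/b)/b^2$-fraction of the edges are satisfied. Hence $z\le2/b+\eta b^2=\gamma^2$.
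\end{proof}

\subsection{The Objective Function}

Let $\Omega$ be the set of pairs $(r,\phi)$ with $r\in\mathcal R$ and $\phi\colon[M]\to N(r)$, equipped with the uniform distribution. It has polynomial size. For $s=(u,i)\in V$ and $S\subseteq V$ define
\[
A_s=\{(r,\phi):u\in N(r),\ \phi(\pi_{ur}(i))=u\},\qquad Y_S=\sum_{s\in S}\one_{A_s},\qquad f_{\rm cov}(S)=\Pr[Y_S\ge1].
\]
Then $f_{\rm cov}$ is a coverage function, and so it is monotone and submodular. Each $A_s$ has probability $d_U/(|\mathcal R|d_{\mathcal R})=1/k$.

\begin{lemma}\label{lem:cover}
In a yes-instance, $Y_O=1$ everywhere. In a no-instance, every $S$ with $\beta\le1$ satisfies
\[
f_{\rm cov}(S)\le1-e^{-\beta}+\gamma\qquad\text{and}\qquad\Var[Y_S]\ge\beta-2\gamma .
\]
\end{lemma}

\begin{proof}
The only element of $O$ that covers $(r,\phi)$ is the one at the vertex $u=\phi(\ell(r))$. This proves the first claim.

In general, $Y_S(r,\phi)=\sum_j\nu_{r,j}(\phi(j))$, and the summands are independent given $r$. Let $q_{r,j}$ be the conditional probability that the $j$-th summand is positive. Put $q_r=\max_jq_{r,j}$ and $m_r=E[Y_S\mid r]$. Then $\sum_jq_{r,j}\le m_r$ and $E[m_r]=\beta$. At least a $q_r^2$-fraction of the links through $r$ are consistent. So Lemma~\ref{lem:links} gives $E[q_r^2]\le\gamma^2$, and thus $E[q_r]\le\gamma$.

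If $q_r<1$, then
\[
\Pr[Y_S=0\mid r]=\prod_j(1-q_{r,j})\ge e^{-m_r/(1-q_r)}\ge e^{-m_r}-q_r .
\]
The last step uses the weighted AM--GM inequality $w\le(1-q)w^{1/(1-q)}+q$. The resulting bound is trivial for $q_r=1$. Jensen's inequality now yields $\Pr[Y_S=0]\ge e^{-\beta}-\gamma$.

If a nonnegative integer random variable $\nu$ is positive with probability at most $q$, then Cauchy--Schwarz gives $\Var[\nu]\ge(1-q)E[\nu^2]\ge(1-q)E[\nu]$. By the law of total variance,
\begin{align*}
\Var[Y_S]&\ge E[(m_r-\beta)^2]+E[(1-q_r)m_r]\\
&=\beta-\beta E[q_r]+E[(m_r-\beta)^2-q_r(m_r-\beta)]\ \ge\ \beta-\gamma-\gamma^2/4 .\qedhere
\end{align*}
\end{proof}

\subsection{The Weights}

A \emph{cross link} is a link $(u,r,u')$ with $u\in U^+$ and $u'\in U^-$. Viewed as edges from $u$ to $u'$, the cross links form a $D$-regular bipartite multigraph. By K\H{o}nig's theorem, we can partition them in polynomial time into $D$ perfect matchings of $k/2$ links each. We draw signs $X(s)\in\{-1,1\}$ as follows.
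\begin{enumerate}
\item Choose one of the $D$ matchings, $\mathcal M$, uniformly at random.
\item Give each $e\in\mathcal M$ a type $\tau_e\in\{-1,0,1\}$. The types are chosen uniformly at random, subject to exactly $\gamma k/2$ links having type $1$ and exactly $\gamma k/2$ having type $-1$.
\item Draw independent uniform signs $\xi_{e,j}$ for all $e\in\mathcal M$ and $j\in[M]$.
\item For each $e=(u,r,u')\in\mathcal M$ and $i\in[L]$, set $X(u,i)=X(u',i)=\tau_e$ if $\tau_e\neq0$. If $\tau_e=0$, set
\[
X(u,i)=\xi_{e,\pi_{ur}(i)},\qquad X(u',i)=-\xi_{e,\pi_{u'r}(i)} .
\]
\end{enumerate}
Finally, let $G$ be uniform in $[0,1]$ and independent of the signs, and define
\[
W(s)=a+\delta\,G\,X(s).
\]
On a link of type $0$, only labels with equal projections can cancel. The other links penalize sets that create such cancellations by taking many labels at a few vertices.

Each $X(s)$ is a uniform sign, so each $W(s)$ is uniform in $[a-\delta,a+\delta]$. From $\sum_e\tau_e=0$ and symmetry we get, for distinct $e,e'\in\mathcal M$,
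\begin{equation}\label{eq:types}
E[\tau_e^2\mid\mathcal M]=2\gamma,\qquad E[\tau_e\tau_{e'}\mid\mathcal M]=-\frac{2\gamma}{k/2-1}.
\end{equation}
If $s$ and $s'$ lie on different links of $\mathcal M$, then $E[X(s)X(s')\mid\mathcal M]$ equals the second value in~\eqref{eq:types}. If they lie on the same link, it equals $2\gamma+(1-2\gamma)\iota$, where $\iota\in\{-1,0,1\}$ can be read off from the maps. Since $C_{ss'}=(\delta^2/3)E[X(s)X(s')]$, the covariance matrix is computable in polynomial time.

For $S\subseteq V$ and a cross link $e=(u,r,u')$, define the \emph{load} $n_e=|S_u|+|S_{u'}|$ and the integers $b_{e,j}=\nu_{r,j}(u)-\nu_{r,j}(u')$. The loads in each matching sum to $|S|$, and
\begin{equation}\label{eq:sum}
X(S)=\sum_{e\in\mathcal M}\tau_en_e+\sum_{e\in\mathcal M:\,\tau_e=0}\ \sum_{j}b_{e,j}\xi_{e,j}.
\end{equation}
If $e$ is not consistent for $S$, then $\sum_j|b_{e,j}|=n_e$.

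\begin{lemma}\label{lem:main}
In a yes-instance, $W(O)=B$ with probability one. In a no-instance, every $S$ with $|S|\le k$ satisfies
\begin{equation}\label{eq:var}
\Var[W(S)]\ge\frac{\delta^2}3\,(|S|-4\gamma k)
\end{equation}
and, for all $y\in[0,1]$,
\begin{equation}\label{eq:tail}
\Pr\bigl[W(S)\ge(a+\delta y)|S|-7\gamma\delta k\bigr]\ge\frac{\gamma}{(k+1)^4}\Bigl(\frac\gamma e\Bigr)^{\gamma k}\exp(-|S|\,I(y)).
\end{equation}
\end{lemma}

\begin{proof}
For $S=O$, all loads equal $2$ and all $b_{e,j}$ vanish. Hence $X(O)=0$ by~\eqref{eq:sum}.

Now consider a no-instance, and let $\chi_e\in\{0,1\}$ indicate that $e$ is consistent for $S$. A quarter of all links are cross links. By Lemma~\ref{lem:links}, at most a $4\gamma^2$-fraction of the cross links are consistent, and so
\begin{equation}\label{eq:few}
E\Bigl[\sum_{e\in\mathcal M}\chi_e\Bigr]\le2\gamma^2k .
\end{equation}

\emph{Variance.} Condition on $\mathcal M$ and put $\Delta_e=n_e-2\beta$, so that $\sum_e\Delta_e=0$. The first sum in~\eqref{eq:sum} equals $\sum_e\tau_e\Delta_e$. By~\eqref{eq:types}, its second moment is
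\[
2\gamma\Bigl(1+\frac1{k/2-1}\Bigr)\sum_e\Delta_e^2\ge2\gamma\sum_e\Delta_e^2 .
\]
The second sum in~\eqref{eq:sum} is uncorrelated with the first. Since the $b_{e,j}$ are integers, its second moment is
\[
(1-2\gamma)\sum_{e,j}b_{e,j}^2\ge(1-2\gamma)\sum_e(1-\chi_e)n_e\ge|S|-2\gamma k-\sum_e\chi_en_e .
\]
By $\beta\le1$, the AM--GM inequality, and $\gamma\le1/4$,
\[
\chi_en_e\le2\chi_e+\chi_e\Delta_e\le2\chi_e+\frac{\chi_e}{8\gamma}+2\gamma\Delta_e^2\le\frac{\chi_e}\gamma+2\gamma\Delta_e^2 .
\]
Combining the three estimates gives $E[X(S)^2\mid\mathcal M]\ge|S|-2\gamma k-\gamma^{-1}\sum_e\chi_e$. Now~\eqref{eq:var} follows from~\eqref{eq:few} and $\Var[W(S)]=(\delta^2/3)E[X(S)^2]$.

\emph{Tail.} By~\eqref{eq:few}, some matching has at most $2\gamma^2k$ consistent links. Order its links by load, breaking ties arbitrarily. Condition on the event that this matching is chosen, that its $\gamma k/2$ heaviest links get type $1$, and that its $\gamma k/2$ lightest links get type $-1$. This event has probability at least
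\[
\frac1D\binom{k/2}{\gamma k/2}^{-2}\ge\frac1k\Bigl(\frac\gamma e\Bigr)^{\gamma k}.
\]
The links of type $-1$ have total load at most $\gamma k$. Each link of type $0$ has load at most $|S|/(\gamma k/2)\le2/\gamma$. So the consistent links of type $0$ have total load at most $4\gamma k$. Let $P$ be the total load of the links of type $1$, and let $Q=\sum_{e:\tau_e=0}\sum_j|b_{e,j}|$. It follows that $P+Q\ge|S|-5\gamma k$.

At most $|S|$ of the coefficients $b_{e,j}$ with $e\in\mathcal M$ are nonzero. By Lemma~\ref{lem:signs}, the second sum in~\eqref{eq:sum} is at least $yQ$ with probability at least $(k+1)^{-3}\exp(-|S|I(y))$. In that case
\[
X(S)\ge P-\gamma k+yQ\ge y|S|-6\gamma k .
\]
Independently, $G\ge1-\gamma$ with probability $\gamma$. Then $GX(S)\ge X(S)-\gamma k$, because $|X(S)|\le k$. Multiplying the three probabilities gives~\eqref{eq:tail}.
\end{proof}

\subsection{The Lower Bounds}

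We call a constructed instance \emph{perfectly hedged} if some set $O$ has $|O|=k$, $f_{\rm cov}(O)=1$, and $W(O)=B$ with probability one. Such a set satisfies $\Gamma(O)=B$ for every $\alpha$. By Lemmas~\ref{lem:cover} and~\ref{lem:main}, every yes-instance gives a perfectly hedged instance. In the next two proofs it remains to consider no-instances.

\begin{theorem}\label{thm:hardV}
Let $\lambda_k\to\lambda\in[0,\infty]$ and $\epsilon>0$. For weights that are all uniform in $[a-\delta,a+\delta]$, it is NP-hard to distinguish perfectly hedged instances from those in which every $S$ with $\Gamma(S)\le B$ satisfies
\[
|S|\le(\tV(\lambda)+\epsilon)k\qquad\text{and}\qquad f_{\rm cov}(S)\le1-e^{-\tV(\lambda)}+\epsilon .
\]
\end{theorem}

\begin{proof}
Choose $\gamma\le\epsilon/6$, and take $k$ so large that $\tV(\lambda_k)\le\tV(\lambda)+\gamma$. If $\Gamma(S)\le B$, then $\beta\le1$. Put $\beta'=\max\{\beta-4\gamma,0\}$. By~\eqref{eq:var},
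\[
1\ge\Gamma(S)/B\ge\beta'+\lambda_k\sqrt{\beta'} .
\]
Hence $\beta'\le\tV(\lambda_k)$, and so $\beta\le\tV(\lambda)+5\gamma$. Lemma~\ref{lem:cover} gives $f_{\rm cov}(S)\le1-e^{-\tV(\lambda)}+6\gamma$.
\end{proof}

In particular, for $\alpha=o(1/k)$ it is NP-hard to approximate $\OPT_\Gamma$ within any constant factor, even for $f(S)=|S|$. The next theorem does not depend on the choice of a surrogate.

\begin{theorem}\label{thm:hardE}
Let $\ln(1/\alpha)/k\to c\in(0,\infty)$ and $\epsilon>0$. For weights that are all uniform in $[a-\delta,a+\delta]$, it is NP-hard to distinguish perfectly hedged instances from those in which every $S$ with $\Pr[W(S)>B]\le\alpha$ satisfies
\[
|S|\le(\tE(c)+\epsilon)k\qquad\text{and}\qquad f_{\rm cov}(S)\le1-e^{-\tE(c)}+\epsilon .
\]
\end{theorem}

\begin{proof}
Fix $\theta<1$ with $\tE(c)<\theta\le\tE(c)+\epsilon/2$. Then $y_\theta<1$ and $\theta I(y_\theta)<c$. By continuity, there is $y\in(y_\theta,1)$ with $\theta I(y)<c$. The inequality $y>y_\theta$ means that $(a+\delta y)\theta>a$. So we can choose $\gamma\le\epsilon/2$ small enough that
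\[
(a+\delta y)\theta-7\gamma\delta>a\qquad\text{and}\qquad c':=\theta I(y)+\gamma\ln(e/\gamma)<c .
\]
By~\eqref{eq:tail}, the weight of any set of $\lceil\theta k\rceil$ elements exceeds $B$ with probability at least $\exp(-c'k-O(\log k))$. This is more than $\alpha$ for large $k$. The weights are nonnegative, so all larger sets are infeasible too. Hence every feasible set has $\beta<\theta$, and Lemma~\ref{lem:cover} gives $f_{\rm cov}(S)\le1-e^{-\theta}+\gamma$.
\end{proof}

For $c\ge\theta_0\ln2$ we have $\tE(c)=a/(a+\delta)$. In this range, no efficient algorithm has a better worst-case ratio than the greedy algorithm that assumes every weight equals $a+\delta$.

\section{Uniform Weights with the Same Dispersion}\label{sec:alg}

We now match both lower bounds in the full uniform model, in which the expected weights may differ.

\begin{theorem}\label{thm:algV}
In the uniform model, let $\lambda_k\to\lambda\in[0,\infty)$. Maximizing $f(S)$ subject to $\Gamma(S)\le B$ has threshold $1-e^{-\tV(\lambda)}$ for monotone submodular $f$, and threshold $\tV(\lambda)$ for additive $f$.
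\end{theorem}

\begin{proof}
The value returned by a better algorithm on $f_{\rm cov}$, or on $f(S)=|S|$, would distinguish the two cases of Theorem~\ref{thm:hardV} with probability at least $2/3$.

For the algorithm, fix $0<\theta<\tV(\lambda)$ and $\epsilon\in(0,1)$. There is a constant $p>0$ such that $\theta+\lambda_k\sqrt\theta\le1-2p$ for all large $k$. Run the CGA with $K=K_\Gamma$ and $h=\lceil4/(p\epsilon^2)\rceil$. Its vector $x$ satisfies $\Gamma(x)\le\theta B$, and hence $\sum_sx_s\le\theta k$. By Lemma~\ref{lem:condV},
\begin{equation}\label{eq:expected}
E[\Gamma(R(x))]\le\theta B+\kappa\sqrt{\theta k\delta^2/3}=(\theta+\lambda_k\sqrt\theta)B\le(1-2p)B .
\end{equation}
By Markov's inequality, $\Gamma(R(x))\le(1-p)B$ with probability at least $p$. Every element has $\Gamma(\{s\})\le a_{\max}+a\lambda_k\sqrt k=o(B)$. By subadditivity, adding $H$ increases $\Gamma$ by at most $pB$ for large $k$.

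Together with Lemma~\ref{lem:value}, this shows that with probability at least $p/2$ the output satisfies $\Gamma\le B$ and has value at least $(1-e^{-\theta}-5\epsilon)\OPT_\Gamma$. For additive $f$, the factor is $\theta-5\epsilon$. We repeat the algorithm $\lceil4/p\rceil$ times and return the best output with $\Gamma\le B$, or $\emptyset$ if there is none. Finally, we take $\theta$ close to $\tV(\lambda)$ and $\epsilon$ small.
\end{proof}

The margin is much smaller if the output only has to satisfy the chance constraint itself.

\begin{theorem}\label{thm:algE}
In the uniform model, let $\ln(1/\alpha)/k\to c\in(0,\infty)$, and consider the problem of finding a set $S$ with $\Pr[W(S)>B]\le\alpha$. For every convex surrogate $\rho$ with tractable $K_\rho$ and every $\epsilon>0$, there is a $(1-e^{-\tE(c)}-\epsilon)$-approximation relative to $\OPT_\rho$. For additive $f$, there is a $(\tE(c)-\epsilon)$-approximation. For $\rho=\Gamma$, the thresholds are exactly $1-e^{-\tE(c)}$ and $\tE(c)$.
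\end{theorem}

\begin{proof}
Run the CGA with $K=K_\rho$, a constant $\theta<\tE(c)$ close to $\tE(c)$, a small accuracy parameter $\epsilon'$, and $h=\lceil20/\epsilon'^2\rceil$. Convexity and $\rho(0)=0$ give $\rho(x)\le\theta B$. By Lemma~\ref{lem:condE}, the output is feasible with probability $1-o(1)$. By Lemma~\ref{lem:value}, it has the claimed value with probability at least $9/10$.

The value returned by a better algorithm for $\rho=\Gamma$ would distinguish the two cases of Theorem~\ref{thm:hardE}. This test does not have to verify feasibility. On a no-instance, the output is feasible, and therefore has small value, with probability at least $2/3$.
\end{proof}

\section{General Nonnegative Weights}\label{sec:general}

In the uniform model, the margin is a constant fraction of the budget only if $\alpha$ tends to zero. For general weights, the same threshold function appears at constant $\alpha$. We keep the assumption that single elements are small. In the definition of a threshold, ``$k$ is sufficiently large'' is now replaced by ``$\max_s\Gamma(\{s\})/B$ is sufficiently small''.

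\begin{theorem}\label{thm:general}
Fix $\alpha\in(0,1/2]$. For arbitrarily dependent nonnegative weights with $\max_s\Gamma(\{s\})=o(B)$, maximizing $f(S)$ subject to $\Gamma(S)\le B$ has threshold $1-e^{-\tV(\kappa)}$ for monotone submodular $f$, and threshold $\tV(\kappa)$ for additive $f$.
\end{theorem}

\begin{proof}
For the lower bound, use the ground set and the space $\Omega$ from Section~\ref{sec:hard}, with $B=1$ and $W(s)=\one_{A_s}$. Then $\Gamma(\{s\})\le1/k+\kappa/\sqrt k$, where $k=|U|$. We apply Lemma~\ref{lem:cover}. In a yes-instance, $\Gamma(O)=1$, $|O|=k$, and $f_{\rm cov}(O)=1$. In a no-instance, $\Gamma(S)\le1$ implies $\beta\le1$ and then
\[
\beta+\kappa\sqrt{\max\{\beta-2\gamma,0\}}\le1 .
\]
Hence $\beta\le\tV(\kappa)+2\gamma$ and $f_{\rm cov}(S)\le1-e^{-\tV(\kappa)}+3\gamma$, where $\gamma$ is arbitrarily small.

For the algorithm, consider any $S$ with $\Gamma(S)\le B$. Since the weights are nonnegative and $\kappa\ge1$,
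\[
\sum_{s\in S}\Var[W(s)]\le\sum_{s\in S}E[W(s)^2]\le E[W(S)^2]\le\Gamma(S)^2\le B^2 .
\]
So $S$ belongs to $K=\{y\in K_\Gamma:\sum_sy_s\Var[W(s)]\le B^2\}$, which is tractable for the same reasons as $K_\Gamma$. For $x\in\theta K$, Lemma~\ref{lem:condV} gives $E[\Gamma(R(x))]\le(\theta+\kappa\sqrt\theta)B$. This is the bound~\eqref{eq:expected} with $\kappa$ in place of $\lambda_k$, and the rest of the proof of Theorem~\ref{thm:algV} applies.
\end{proof}

At $\alpha=0.1$, the additive and submodular thresholds are about $0.092$ and $0.088$. As $\alpha\to0$, both are $(1+o(1))\alpha$.

\section{Conclusion}

For independent weights, a safety margin pays for fluctuations that every solution has. For dependent weights, an optimal solution may have no fluctuations, yet an efficient algorithm must still pay the margin. Chebyshev's inequality gives its exact size when the output has to pass Chebyshev's surrogate. The Chernoff--Hoeffding bound gives its exact size when the output only has to be feasible.

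Two questions remain open. First, Theorem~\ref{thm:hardE} also holds against the optimum of the exact chance constraint, but Theorem~\ref{thm:algE} matches it only against convex surrogates. We do not know the threshold for the stronger benchmark. Second, for $\alpha=o(1/k)$, Theorem~\ref{thm:hardV} excludes constant ratios but does not determine how fast the best ratio tends to zero.

\end{document}
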